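# A Short Proof of the Existence of Measure Multipliers in Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets proved a duality theorem, with Borel measures as Lagrange multipliers, for multistage convex stochastic programs having continuous data, compact sets of outcomes and decisions, a "laminary" probability measure, and an essentially strictly feasible solution. The theorem is proved here in full by a short, self-contained argument. Almost sure constraints are made to hold everywhere by selecting from the support of the joint law of outcome and decision. Continuous recourse functions are built by an explicit averaging formula. One quadratic penalty then produces the primal solution, a maximizing sequence of absolutely continuous multipliers, and the optimal measure.

## 1. Introduction

Consider a decision process with $N$ stages, in which $\xi_k\in R^{\nu_k}$ is revealed and then $x_k\in R^{n_k}$ is chosen, for $k=1,\dots,N$. The outcome $\xi=(\xi_1,\dots,\xi_N)$ has a Borel probability law $\sigma$ on a set $\Xi\subset R^\nu$, and the decisions form a vector in $R^n$. Write
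$$\xi^k=(\xi_1,\dots,\xi_k),\qquad x^k=(x_1,\dots,x_k),$$
and let $S^k$ be the image of a set $S$ of outcomes or decisions under this truncation. For $k=0$ the truncation is the empty tuple. A recourse function $x:\Xi\to R^n$ is *nonanticipative* if, for each $k$, the equality $\xi^k=\eta^k$ implies $x^k(\xi)=x^k(\eta)$. The bounded Borel nonanticipative functions form a space $\mathcal N$, and the continuous ones a subspace $\mathcal N_c$.

The constraints and the cost are
$$x(\xi)\in X,\qquad f_i(\xi,x(\xi))\le 0\quad(i=1,\dots,m),\tag{1.1}$$
$$\Phi(x)=\int_\Xi f_0(\xi,x(\xi))\,\sigma(d\xi).\tag{1.2}$$
They give rise to three problems:
$$\text{minimize }\Phi\text{ over the }x\in\mathcal N\text{ satisfying (1.1) for every }\xi\in\Xi;\tag{P}$$
$$\text{minimize }\Phi\text{ over the }x\in\mathcal N\text{ satisfying (1.1) almost surely};\tag{P$_\infty$}$$
$$\text{minimize }\Phi\text{ over the }x\in\mathcal N_c\text{ satisfying (1.1) for every }\xi\in\Xi.\tag{P$_c$}$$
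The assumptions are as follows.

(a) *$X\subset R^n$ is nonempty and convex, and $f_0,\dots,f_m:\Xi\times X\to R$ are convex in the second argument.*

(b) *$\Xi$ is compact and equals the support of $\sigma$.*

(c) *$X$ is compact.*

(d) *$f_0,\dots,f_m$ are continuous.*

(e) *$\sigma$ is laminary.*

To explain (e), put $\Lambda_k^S(a)=\{b\mid(a,b)\in S\}$ for $S\subset\Xi$ and $a\in\Xi^k$, and let $\sigma^k$ be the law of $\xi^k$. Laminarity means that, for $1\le k<N$:

(e1) $\Lambda_k^\Xi$ is lower semicontinuous, that is, $\{a\in\Xi^k\mid\Lambda_k^\Xi(a)\cap O\ne\varnothing\}$ is open in $\Xi^k$ for every open $O$;

(e2) if $S\subset\Xi$ and $S^k$ are Borel and $\sigma(S)=1$, then $\Lambda_k^S(a)$ is dense in $\Lambda_k^\Xi(a)$ for $\sigma^k$-almost every $a\in S^k$.

Following an outline in [1], Rockafellar and Wets [2] showed that, under these assumptions and essential strict feasibility, the three problems have the same value and (P) has multipliers that are measures on $\Xi$. They also required $\operatorname{int}X\neq\varnothing$, which will not be needed here.

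Their proof draws its main force from a separate paper [3] on continuous and measurable recourse. Three results of that paper are used, after a verification that the feasible sets have interior points and vary lower semicontinuously. Two duality arguments are then added. The one for $(\mathrm P_\infty)$ uses conjugates of convex integral functionals and Fan's minimax theorem. The one for $(\mathrm P_c)$ uses the multiplier theorem for cone constraints in a space of continuous functions. I know of no later proof.

The proof below uses none of these results. It has three steps.

1. For $x\in\mathcal N$, the support of the law of $(\xi,x(\xi))$ is shown to be the graph of a nonanticipative multifunction. A selection from it corrects $x$ on a null set for all closed constraints at once. This is the only place where (e) enters.
2. Constant recourse functions are averaged, from the last stage back to the first, into a continuous one whose cost and constraint values lie below prescribed semicontinuous bounds. The same construction serves for the primal and the dual problem.
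3. A single inequality for a penalized problem replaces both duality arguments.

The conclusions of the first two steps are essentially due to Rockafellar and Wets; see [2, Propositions 1 and 4] and the results of [3] cited there. My account of [3] rests on its description in [2], and individual devices below may have counterparts in it. The general techniques are also old. Borel selection from compact sets goes back at least to Federer and Morse [4], and the patching of local selections by partitions of unity is the method of Michael [5] and Browder [6]. Multipliers are derived from quadratic penalties by McShane [7], by Hintermüller and Kunisch [8] when the multipliers have low regularity, and by Geiersbach and Hintermüller [9] for almost sure constraints. Singular multipliers in $(\mathcal L^\infty)^*$ appear as limits of maximizing sequences of summable ones in [10]. The contribution here is the pair of direct constructions in steps 1 and 2, and their combination with the penalty method.

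## 2. The Lagrangian and the Dual Problems

Let $\mathcal X$ and $\mathcal X_c$ consist of the functions in $\mathcal N$ and $\mathcal N_c$, respectively, all of whose values lie in $X$. For $x\in\mathcal X$, write $f_i[x]$ for the bounded Borel function $\xi\mapsto f_i(\xi,x(\xi))$. Let $\mathcal M$ be the space of $R^m$-valued Borel measures on $\Xi$, let $\mathcal P$ be its nonnegative cone, and let $\mathcal M_1$ be the subspace of measures absolutely continuous with respect to $\sigma$. The Lagrangian is
$$L(x,p)=\Phi(x)+\sum_{i=1}^m\int_\Xi f_i[x]\,dp_i\qquad(x\in\mathcal X,\ p\in\mathcal P).\tag{2.1}$$
It is extended to $\mathcal N\times\mathcal M$ by the value $+\infty$ when $x\notin\mathcal X$, and $-\infty$ when $x\in\mathcal X$ and $p\notin\mathcal P$. With $g(p)=\inf_{x\in\mathcal N}L(x,p)$, the dual problems are
$$\text{maximize }g\text{ over }\mathcal M;\tag{D}$$
$$\text{maximize }g\text{ over }\mathcal M_1.\tag{D$_1$}$$
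By considering $p=0$ and large point masses, one finds
$$\sup_{p\in\mathcal M}L(x,p)=\begin{cases}\Phi(x)&\text{if }x\text{ is feasible for (P)},\\+\infty&\text{otherwise.}\end{cases}\tag{2.2}$$
Consequently
$$\sup(\mathrm D_1)\le\sup(\mathrm D)\le\inf(\mathrm P)\le\inf(\mathrm P_c).\tag{2.3}$$

Problem (P) is called *essentially strictly feasible* if there are $\tilde x\in\mathcal N$ and $\epsilon>0$ such that, almost surely,
$$\tilde x(\xi)\in X,\qquad f_i(\xi,\tilde x(\xi))\le-\epsilon\quad(i=1,\dots,m).\tag{2.4}$$

**THEOREM 1** (Rockafellar and Wets [2]). *Suppose that* (a)–(e) *hold and that* (P) *is essentially strictly feasible. Then*
$$\min(\mathrm P)=\max(\mathrm D)=\min(\mathrm P_\infty)=\inf(\mathrm P_c)=\sup(\mathrm D_1).\tag{2.5}$$
*Thus* (P) *and* (D) *both have optimal solutions. A pair $(\bar x,\bar p)$ consists of such solutions if and only if it is a saddle point of $L$ on $\mathcal N\times\mathcal M$, or equivalently on $\mathcal X\times\mathcal P$.*

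## 3. Proof of the Duality Theorem

Beyond elementary measure theory, three textbook facts are used.

- A finite nonnegative Borel measure on $\Xi$ is outer regular.
- A closed bounded convex subset of a Hilbert space is weakly sequentially compact, and a norm-continuous convex function on it is weakly lower semicontinuous.
- A sequence of nonnegative Borel measures on the compact set $\Xi$ with bounded masses has a subsequence converging weakly\* (that is, against continuous functions) to a nonnegative Borel measure.

The first step needs a variant of the usual lexicographic selection.

**LEMMA.** *Let $T$ be a compact subset of a Euclidean space, let $K\subset T\times R^d$ be compact with nonempty sections $K(t)$, and let $x:T\to R^d$ be Borel. There is a Borel function $s$ with $s(t)\in K(t)$ for all $t$, and $s(t)=x(t)$ whenever $x(t)\in K(t)$. Moreover, for each $j$, the first $j$ coordinates of $s(t)$ depend only on the projections of $x(t)$ and $K(t)$ on the first $j$ coordinates.*

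*Proof.* In this proof, subscripts on $x$ and $s$ denote scalar coordinates. Let $K_j$ be the projection of $K$ on $T\times R^j$, so that $K_0=T$. The function $\lambda_j(c)=\min\{\alpha\mid(c,\alpha)\in K_j\}$ on $K_{j-1}$ has compact lower level sets and is therefore Borel. Given $c(t)=(t,s_1(t),\dots,s_{j-1}(t))\in K_{j-1}$, put $s_j(t)=x_j(t)$ if $(c(t),x_j(t))\in K_j$, and $s_j(t)=\lambda_j(c(t))$ otherwise. Each assertion follows by induction on $j$. ∎

**PROPOSITION 1.** *Assume* (b) *and* (e). *Let $C\subset\Xi\times R^n$ be closed, and let $x\in\mathcal N$ satisfy $(\xi,x(\xi))\in C$ almost surely. Then $x$ agrees almost surely with a function in $\mathcal N$ whose whole graph lies in $C$.*

*Proof.* Let $K$ be the support of the law of $(\xi,x(\xi))$. It is a compact subset of $C$, and $x(\xi)\in K(\xi)$ almost surely. Its projection on $\Xi$ is closed and has full measure, so by (b) every section $K(\xi)$ is nonempty. The Lemma gives the required function, once it is shown that for $1\le k<N$ and $\xi,\eta\in\Xi$,
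$$\xi^k=\eta^k\quad\Longrightarrow\quad K(\xi)^k=K(\eta)^k.\tag{3.1}$$

Since $K$ is compact, its image under $(\xi,v)\mapsto(\xi,v^k)$ is the support of the law of $(\xi,x^k(\xi))$. Hence $w\notin K(\xi)^k$ if and only if there are open neighborhoods $U$ of $\xi$ in $\Xi$ and $V$ of $w$ such that
$$\sigma(U\cap A)=0,\qquad\text{where }A=\{\zeta\in\Xi\mid x^k(\zeta)\in V\}.\tag{3.2}$$
Suppose this holds. By (e1), applied to product neighborhoods, truncation is an open map from $\Xi$ to $\Xi^k$. Thus $U'=\{\zeta\in\Xi\mid\zeta^k\in U^k\}$ is an open neighborhood of $\eta$. It suffices to prove $\sigma(U'\cap A)=0$, for then $w\notin K(\eta)^k$, and (3.1) follows by symmetry.

The set $S=\Xi\setminus(U\cap A)$ is Borel and has full measure. To see that $S^k$ is Borel, apply the Lemma to $\Xi$, viewed as a set over $\Xi^k$, to get a Borel map $\rho:\Xi^k\to\Xi$ with $\rho(a)^k=a$. Membership of $\zeta$ in $A$ depends only on $\zeta^k$, so
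$$S^k=(\Xi\setminus U)^k\cup\rho^{-1}(\Xi\setminus A),$$
the union of a compact set and a Borel set. By (e2), $\Lambda_k^S(\zeta^k)$ is now dense in $\Lambda_k^\Xi(\zeta^k)$ for almost every $\zeta$.

This density fails for every $\zeta\in U'\cap A$. Indeed, the fiber of $\Xi$ over $\zeta^k$ then lies in $A$ and meets $U$, so it has a nonempty relatively open subset disjoint from $S$. Therefore $\sigma(U'\cap A)=0$. ∎

**PROPOSITION 2.** *Assume* (a)–(d). *For any $x\in\mathcal X$, $p\in\mathcal P$ and $\delta>0$, there is $z\in\mathcal X_c$ with*
$$L(z,p)<L(x,p)+\delta.$$
*If $f_1[x],\dots,f_m[x]$ are negative throughout $\Xi$, then $z$ can be chosen so that $f_1[z],\dots,f_m[z]$ are too.*

*Proof.* Choose bounded lower semicontinuous functions $u_0,\dots,u_m$ with $u_i>f_i[x]$ everywhere and
$$\int u_0\,d\sigma+\sum_{i=1}^m\int u_i\,dp_i<L(x,p)+\delta.$$
This is the Vitali–Carathéodory construction: approximate $f_i[x]$ uniformly and strictly from above by a simple function $c+\sum_jc_j1_{A_j}$ with $c_j>0$, and enlarge each $A_j$ to an open set of nearly the same measure. Under the additional hypothesis, replace $u_i$ by $\min(u_i,0)$ for $i\ge1$.

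For $z\in\mathcal X_c$, the set
$$B(z)=\{\xi\in\Xi\mid f_i[z](\xi)\ge u_i(\xi)\text{ for some }i=0,\dots,m\}$$
is compact, and it is enough to find $z$ with $B(z)=\varnothing$. That is the case $k=0$ of the following assertion, proved by downward induction.

$(\mathrm H_k)$ *For each $\eta\in\Xi$ there is $z\in\mathcal X_c$ such that $z^k$ is the constant $x^k(\eta)$ and $\eta^k\notin B(z)^k$.*

For $k=N$, take the constant function $x(\eta)$. Now assume $(\mathrm H_k)$ with $k\ge1$, fix $\eta$, and put
$$w(\xi)=|\xi^{k-1}-\eta^{k-1}|,\qquad F=\{\xi\in\Xi\mid w(\xi)=0\}.$$
(If $k=1$, then $w=0$ and $F=\Xi$.) For each $\zeta\in F$, let $z_\zeta$ be the function supplied by $(\mathrm H_k)$ at $\zeta$, and set
$$w_\zeta(\xi)=\operatorname{dist}\bigl(\xi^k,B(z_\zeta)^k\bigr),$$
or $w_\zeta=1$ if $B(z_\zeta)$ is empty. Each $w_\zeta$ is continuous and positive at $\zeta$. Since $F$ is compact, there is a finite set $Z\subset F$ with $\sum_{\zeta\in Z}w_\zeta>0$ on $F$. Define
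$$z(\xi)=\frac{w(\xi)\,x(\eta)+\sum_{\zeta\in Z}w_\zeta(\xi)\,z_\zeta(\xi)}{w(\xi)+\sum_{\zeta\in Z}w_\zeta(\xi)}.\tag{3.3}$$
The denominator never vanishes, so $z$ is continuous with values in $X$.

Because $x$ is nonanticipative, each $z_\zeta^{k-1}$ is the constant $x^{k-1}(\zeta)=x^{k-1}(\eta)$. Hence $z^{k-1}$ is this constant too. The weights depend only on $\xi^k$, so for $l\ge k$ the value $z^l(\xi)$ depends only on $\xi^l$. Thus $z\in\mathcal X_c$.

Finally, for $\xi\in F$, formula (3.3) makes $z(\xi)$ a convex combination of points $z_\zeta(\xi)$ with $\xi\notin B(z_\zeta)$. Convexity of the $f_i$ gives $\xi\notin B(z)$. So $F\cap B(z)=\varnothing$, which proves $(\mathrm H_{k-1})$. ∎

**PROPOSITION 3.** *Under the hypotheses of Theorem 1, there are a feasible solution $\bar x$ of* (P) *and a sequence of measures $p^{(r)}\in\mathcal P\cap\mathcal M_1$, converging weakly\* to some $\bar p\in\mathcal P$, such that*
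$$\Phi(\bar x)\le\liminf_r g(p^{(r)}).\tag{3.4}$$

*Proof.* By Proposition 1, (2.4) may be taken to hold everywhere.

Modulo null sets, $\mathcal X$ is a bounded convex subset of $\mathcal L^2(\sigma;R^n)$. It is also closed. Indeed, a norm-convergent sequence in $\mathcal X$ has an almost surely convergent subsequence. The coordinatewise upper limit of this subsequence belongs to $\mathcal N$ and lies in $X$ almost surely, so by Proposition 1 it is equivalent to a member of $\mathcal X$.

Write $a^+=\max(a,0)$ and
$$\Psi(x)=\frac12\sum_{i=1}^m\int\bigl(f_i[x]^+\bigr)^2\,d\sigma.$$
Both $\Phi$ and $\Psi$ are convex on $\mathcal X$, and norm-continuous by (d) and bounded convergence. Hence they are weakly lower semicontinuous, and for $r=1,2,\dots$ the functional $J_r=\Phi+r\Psi$ has a minimizer $x^{(r)}\in\mathcal X$. Define
$$dp_i^{(r)}=r\,f_i[x^{(r)}]^+\,d\sigma\qquad(i=1,\dots,m).$$

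Given $x\in\mathcal X$, put $a_i=f_i[x^{(r)}]$, $b_i=f_i[x]-a_i$, and
$$h(t)=\int\Bigl\{a_0+tb_0+\frac r2\sum_{i=1}^m\bigl((a_i+tb_i)^+\bigr)^2\Bigr\}\,d\sigma.$$
For $0\le t\le1$, convexity and minimality give
$$h(t)\ge J_r\bigl((1-t)x^{(r)}+tx\bigr)\ge J_r(x^{(r)})=h(0).$$
As the $a_i$ and $b_i$ are bounded, one may differentiate under the integral:
$$0\le h'(0)=\int\Bigl\{b_0+r\sum_{i=1}^ma_i^+b_i\Bigr\}\,d\sigma=L(x,p^{(r)})-\Phi(x^{(r)})-2r\Psi(x^{(r)}).$$
Taking the infimum over $x$, and then using $g(p^{(r)})\le L(\tilde x,p^{(r)})$, yields
$$\Phi(x^{(r)})+2r\Psi(x^{(r)})\ \le\ g(p^{(r)})\ \le\ \Phi(\tilde x)-\epsilon\sum_{i=1}^mp_i^{(r)}(\Xi).\tag{3.5}$$

Since $\Phi$ is bounded on $\mathcal X$, (3.5) shows that $\Psi(x^{(r)})\to0$ and that the masses of the $p^{(r)}$ are bounded. Pass to a subsequence along which $x^{(r)}\to\bar x\in\mathcal X$ weakly and $p^{(r)}\to\bar p\in\mathcal P$ weakly\*. Lower semicontinuity and (3.5) give (3.4) and $\Psi(\bar x)=0$. Thus $\bar x$ satisfies (1.1) almost surely, and Proposition 1 makes it feasible for (P) without changing its cost. ∎

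*Proof of Theorem 1.* Proposition 1 shows that $\inf(\mathrm P_\infty)=\inf(\mathrm P)$, and that (2.4) may be taken to hold everywhere. Take $\bar x$, $p^{(r)}$ and $\bar p$ from Proposition 3. By (3.4) and (2.3),
$$\Phi(\bar x)\le\sup(\mathrm D_1)\le\sup(\mathrm D)\le\inf(\mathrm P)\le\Phi(\bar x).$$
These values are therefore equal, and $\bar x$ solves (P) and $(\mathrm P_\infty)$.

For $z\in\mathcal X_c$ the functions $f_i[z]$ are continuous, so
$$L(z,\bar p)=\lim_rL(z,p^{(r)})\ge\liminf_rg(p^{(r)})\ge\Phi(\bar x).$$
Proposition 2 extends the inequality $L(\cdot,\bar p)\ge\Phi(\bar x)$ to all of $\mathcal X$. Hence $g(\bar p)\ge\Phi(\bar x)$, and $\bar p$ solves (D).

For $0<t<1$, the function $x=(1-t)\bar x+t\tilde x\in\mathcal X$ satisfies $f_i[x]\le-t\epsilon$ everywhere for $i\geq 1$. Proposition 2, with $p=0$ and $\delta=t$, gives a feasible solution $z$ of $(\mathrm P_c)$ with
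$$\Phi(z)<(1-t)\Phi(\bar x)+t\Phi(\tilde x)+t.$$
Letting $t\to0$ and using (2.3) gives $\inf(\mathrm P_c)=\Phi(\bar x)$. This completes (2.5).

A pair $(x,p)$ is a saddle point on $\mathcal N\times\mathcal M$ exactly when $\sup_{q\in\mathcal M}L(x,q)=g(p)$. By (2.2) and (2.5), this happens exactly when $x$ solves (P) and $p$ solves (D). Such pairs lie in $\mathcal X\times\mathcal P$, since the common value is finite. For a pair in $\mathcal X\times\mathcal P$, neither the supremum nor the infimum defining $g$ changes on restriction to $\mathcal P$ and $\mathcal X$, respectively. The two notions of saddle point therefore agree. ∎
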